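# Quenched current of eigenvalues through a circle in the complex Ginibre ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We freeze a typical $N\times N$ complex Ginibre matrix, let it evolve, and study the conditional probability that a net number $\delta$ of eigenvalues crosses a centred circle of relative radius $r\in(0,1)$. Suppose first that the entries diffuse for a time $t$. For $t\ge N^{-1/8+\epsilon}$ and $\delta$ of order $\sqrt N$, the rate is the equilibrium intermediate deviation function. For $N^{1/2+\epsilon}\le|\delta|\ll N$, the cost is the equilibrium value $|\delta|^3/(6Nr^2)$ when $t\gg(|\delta|\ln N/N)^{1/2}$, but at least four times larger when $t\ll(|\delta|/(N\ln N))^3$. If the matrix instead grows by $k\ll\delta^2/(N\ln N)$ rows and columns, the cost in the same range of $\delta$ is asymptotically exactly four times larger. This is the constant known for the zeros of the Gaussian entire function. The crossover between the two constants is left open.

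## I. Introduction

Counting the eigenvalues in a domain is the basic test of spectral rigidity. For non-Hermitian matrices the reference case is the complex Ginibre ensemble, which also describes a planar Coulomb gas and fermions in a rotating trap. Let $Y$ be an $N\times N$ matrix of independent standard complex Gaussians, so that its eigenvalues fill the disk of radius $\sqrt N$. Fix $0<r<1$, put $R=r\sqrt N$, and let $N_r(Y)$ count the eigenvalues with $|z|\le R$. Its mean is $R^2+o(1)$ and its standard deviation is of order $N^{1/4}$.

Lacroix-A-Chez-Toine et al. [1] identified an intermediate regime of fluctuations, of order $\sqrt N$, governed by

$$\frac{\ln \mathbb E\,e^{-\mu(N_r-R^2)}}{\sqrt2R}\to\chi(\mu)=\int_0^\infty \ln\Big[1+\sinh^2\frac\mu2\,\operatorname{erfc}(s)\operatorname{erfc}(-s)\Big]ds. \tag{1}$$

Its rate function is $\Psi_I(x)=-\min_\mu[x\mu+\chi(\mu)]$. Its tails match the cubic law $\exp(-|\delta|^3/6R^2)$ of Jancovici, Lebowitz and Manificat [2] for larger deviations $\delta$. Rigorous and finer versions of (1) are in [3,4]. Related results cover smooth domains [5], real matrices [6] and the variance for non-Gaussian entries [7].

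The authors of [1] noticed that $\chi$ also governs the current of independent Brownian particles started from a *quenched* configuration [8], with $N$ playing the part of time. In (1), however, nothing is quenched and nothing flows. This suggests putting the question of [8] to the eigenvalues themselves: starting from one typical matrix $G$, how unlikely is an anomalous current through the circle? There are two natural ways to run time.

* **Diffusion.** $Y=\sqrt{1-t}\,G+\sqrt t\,X$, where $G,X$ are independent Ginibre matrices and $t=t_N\in(0,1]$. This is the Ornstein–Uhlenbeck flow at time $-\frac12\ln(1-t)$.
* **Growth.** $G$ is the minor of the Ginibre matrix $Y$ obtained by deleting its first $k\geq1$ rows and columns.

In both cases the current is $Q=N_r(Y)-N_r(G)$, with the same radius $R$ in both terms. For $\delta=\delta_N$ of either sign, define the quenched cost

$$I_N(\delta)=-\ln\mathbb P\,(Q/\delta\ge1\mid G).$$

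All asymptotic statements about $I_N$ hold in probability over $G$, and $\epsilon>0$ is fixed.

**Theorem 1.** *Consider the diffusion model.*

*(i) If $t\ge N^{-1/8+\epsilon}$, then for fixed real $x\neq0$ and $\mu$,*

$$\frac{I_N(\sqrt2Rx)}{\sqrt2R}\to\Psi_I(x),\qquad \frac{\ln\mathbb E[e^{-\mu Q}\mid G]}{\sqrt2R}\to\chi(\mu).$$

*(ii) If $N^{1/2+\epsilon}\le|\delta|\ll N$ and $t\gg(|\delta|\ln N/N)^{1/2}$, then $I_N(\delta)\sim|\delta|^3/(6R^2)$.*

**Theorem 2.** *Let $N^{1/2+\epsilon}\le|\delta|\ll N$.*

*(i) In the growth model with $k\ll\delta^2/(N\ln N)$,*

$$I_N(\delta)\sim\frac{2|\delta|^3}{3R^2}. \tag{2}$$

*(ii) In the diffusion model with $t\ll(|\delta|/(N\ln N))^3$, one has $I_N(\delta)\ge(1-o(1))\,2|\delta|^3/(3R^2)$. If also $t\ge N^{1+\epsilon}/\delta^2$, then (2) holds.*

The last two conditions on $t$ are compatible when $|\delta|\ge N^{4/5+\epsilon}$.

Thus the function of [8] does describe a quenched current of eigenvalues, even at polynomially short times. At shorter times there is a second cubic law. Unlike the cost $\propto|\delta|^3/t$ of Brownian particles, it does not depend on the elapsed time.

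Earlier work on the diffusion model treats typical fluctuations: smooth linear statistics in [9], and the two-time covariance of counts in [10]. We know of no previous result on quenched deviations at the scales considered here. The closest work is that of Krishnapur and Virág [11], who showed that the Ginibre characteristic polynomial is a mixture of Gaussian analytic functions, and that of Ghosh and Nishry [12], who found the constant $2/3$ for the zeros of the Gaussian entire function. From that subject we borrow the dominant coefficient construction [13] and evaluation at equally spaced points [14].

Section II collects estimates at finite $N$, and Section III proves the theorems. Section IV explains the link with Gaussian zeros, and Section V lists open questions. Three technical proofs are in the appendices.

## II. Results for finite $N$

Constants $C,c>0$ depend only on fixed parameters. We write $\|\cdot\|_2$ for the Hilbert–Schmidt norm and "w.h.p." for "with probability tending to one". Markov's inequality is used in two ways. An event that holds w.h.p. has, w.h.p., conditional probability at least $1/2$. Conditioning on more information multiplies a probability by at most $N$, w.h.p.

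We use the following standard facts [15].

* The eigenvalues $\zeta_i$ are determinantal, with density $|\Delta(\zeta)|^2e^{-\sum|\zeta_i|^2}/(\pi^N\prod_{j\le N}j!)$, where $\Delta$ is the Vandermonde determinant.
* Their squared moduli have the law of independent Gamma$(j)$ variables, $1\le j\le N$ (Kostlan). Independence persists under radial one-particle weights.
* For any ordering of the eigenvalues, $Y=U(\operatorname{diag}\zeta+T)U^*$. Here $U$ is Haar, $T$ is strictly triangular with standard Gaussian entries, and $U,T,\zeta$ are independent.

### A. The characteristic polynomial

Expand polynomials as $q=\sum c_j(q)\,q_j$, where $q_j(z)=\sqrt{N!/j!}\,z^j$. Put

$$\|q\|^2=\sum_j|c_j(q)|^2,\qquad \Pi(z)^2=\sum_{j<N}|q_j(z)|^2 .$$

For $p(z)=\det(z-Y)$, expansion in principal minors gives $\mathbb E|c_j(p)|^2=1$. Integrating the eigenvalue density gives

$$\mathbb E\sum_i\frac{\Pi(\zeta_i)^2}{|p'(\zeta_i)|^2}=\frac{N}{\pi N!}\int\Pi^2e^{-|z|^2}d^2z=N^2. \tag{3}$$

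As a function of the first row $x$ of $Y$,

$$p=b-Mx,\qquad Mx=x\phi,\qquad \phi(z)=\operatorname{adj}(z-Y)e_1,\qquad b=z\phi^1 .$$

Both $b$ and $M$ depend only on the other rows, and $M$ maps rows to polynomials of degree less than $N$. Let $\sigma_1\le\dots\le\sigma_N$ be the singular values of $z-Y$, and put $D_d(z)=\prod_{i>d}\sigma_i$.

**Lemma 1.** *W.h.p. $\|Y\|\le3\sqrt N$, $\|b\|\le N$, $\|M\|\le N$, $\|M^{-1}\|\le N^4$, and for all $z$ and $1\le d\le N$,*

$$D_1(z)\ge N^{-4}\Pi(z),\qquad D_d(z)\le N^{(d+3)/2}\,\Pi(z)/d!. \tag{4}$$

We call such matrices *typical*.

*Proof.* The bound on $\|Y\|$ is classical, and $\mathbb E\|b\|^2+\mathbb E\|M\|_2^2=N+1$.

Let $\mathsf l_i,\mathsf r_i$ be biorthogonal left and right eigenvectors. Since $\operatorname{adj}(\zeta_i-Y)=p'(\zeta_i)\mathsf r_i\mathsf l_i$, the equation $My=q$ is solved by

$$y=\sum_i\frac{q(\zeta_i)}{p'(\zeta_i)}\,\frac{\mathsf l_i}{\mathsf l_ie_1}.$$

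By unitary invariance, $|\mathsf l_ie_1|\ge N^{-3/2}\|\mathsf l_i\|$ for all $i$, w.h.p. Now $|q|\le\|q\|\Pi$, so (3) and Cauchy–Schwarz bound $\|M^{-1}\|$. It follows that $D_1\ge\|\phi\|\ge N^{-4}\Pi$.

Let $m_d$ be the sum of the squared norms of the minors of $z-Y$ of size $N-d$. Then $D_d^2\le m_d\Pi^2$. Expanding $\det(z-Y-\sqrt sX)$ in the mutually orthogonal minors of $X$ gives

$$\sum_d s^d\,d!\,\mathbb Em_d=\sum_{j=0}^N(1+s)^{N-j}.$$

Hence $\mathbb Em_d\le N^{d+1}/d!^2$ for $d\ge1$, and Markov's inequality gives (4). ∎

### B. Negative moments along the minors

Put $\alpha=1-1/N$. A circular Gaussian vector $\xi\in\mathbb C^w$ with covariance $\Sigma$ and arbitrary mean satisfies

$$\mathbb E\prod_l|\xi_l|^{-2\alpha}\le N^w(\det\Sigma)^{-\alpha}. \tag{5}$$

For $w=1$ the left side is largest at zero mean, and $\Gamma(1/N)\le N$. The general case follows by successive conditioning.

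Fix distinct points $z_1,\dots,z_w$. For a monic polynomial $q$ with simple roots $\zeta_i$, define

$$\mathsf L_{li}=\frac{q(z_l)}{z_l-\zeta_i},\qquad \Theta(q)=\det(\mathsf L\mathsf L^*).$$

For a matrix $Z$, let $Z^{(a)}$ be the minor without the first $a$ rows and columns, and let $p_a$ be its characteristic polynomial.

**Lemma 2.** *Let $Z$ be $N\times N$ with independent circular Gaussian entries of arbitrary means and variance $\sigma^2\in[N^{-6},1]$. For $1\le n\le N-w$,*

$$\mathbb E\Big[\prod_l|p_0(z_l)|^{-2\alpha}\,\mathbf 1_{\|Z\|\le N^3}\,\Big|\,Z^{(n)}\Big]\le N^{Cnw}\,\Theta(p_n)^{-\alpha}.$$

*Proof.* Let $g_0$, $x$ and $u$ be the corner entry, the row and the column that border $Z^{(a+1)}$ in $Z^{(a)}$. In terms of the eigenvalues and eigenvectors of $Z^{(a+1)}$,

$$p_a(z)=(z-g_0)p_{a+1}(z)-\sum_i(x\mathsf r_i)(\mathsf l_iu)\frac{p_{a+1}(z)}{z-\zeta_i}.$$

Given everything except $x$, the vector $\xi=(p_a(z_l))_l$ is Gaussian. Call its covariance $\sigma^2\Sigma$.

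*Averaging over $u$.* Let $\mathsf L$ be the matrix associated with $p_{a+1}$. By Cauchy–Binet, some set $I$ of $w$ indices has $|\det\mathsf L_I|^2\ge N^{-w}\Theta(p_{a+1})$. Restricting $x$ to the span of the rows $\mathsf l_i$, $i\in I$, gives

$$\det\Sigma\ge|\det\mathsf L_I|^2\prod_{i\in I}|\mathsf l_iu|^2\Big/\det(\mathsf l_I\mathsf l_I^*).$$

The vector $(\mathsf l_iu)_{i\in I}$ has covariance $\sigma^2\mathsf l_I\mathsf l_I^*$. So the Gram determinant cancels when we apply (5), and

$$\mathbb E_u(\det\Sigma)^{-\alpha}\le N^{Cw}\,\Theta(p_{a+1})^{-\alpha}. \tag{6}$$

*Averaging over $x$.* Condition also on the component of $x$ that does not affect $\xi$. Then $p_a$ is an affine function of $\xi$, and $\xi$ has density at most $N^{Cw}/\det\Sigma$.

Let now $\zeta$ and $\mathsf L$ refer to $p_a$. Differentiating $\xi_l=\prod_i(z_l-\zeta_i)$ gives $-\mathsf L\,\partial\zeta/\partial\xi=\mathrm{Id}$. By Cauchy–Binet and Cauchy–Schwarz,

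$$\Theta(p_a)^{-1}\le\sum_{|I|=w}|\det(\partial\zeta_I/\partial\xi)|^2 .$$

Prescribing $w$ roots imposes $w$ linear equations on $\xi$, which have at most one isolated solution. By the area formula, the integral of the right side over those $\xi$ for which all $|\zeta_i|\le N^3$ is at most $(\pi N^6)^w$. Jensen's inequality then gives

$$\mathbb E_x\big[\Theta(p_a)^{-\alpha}\mathbf 1_{\|Z^{(a)}\|\le N^3}\big]\le N^{Cw}(\det\Sigma)^{-\alpha}. \tag{7}$$

Use (5) and (6) for $a=0$, then (7) and (6) for $1\le a<n$. ∎

The cancellation in (6) reflects the Gelfand–Zeitlin coordinates on complex matrices [16].

### C. Invariant subspaces at two times

Let $Y,Y'$ be Ginibre matrices whose corresponding entries have correlation $1-t$. Consider invariant subspaces $V$ of $Y$ and $V'$ of $Y'$, of dimension at most $m$, with spectra in the annulus $\big||z|-R\big|\le\ell$. Let $\Omega$ be the maximum of $\operatorname{Tr}P_VP_{V'}$ over all such pairs, where $P_V$ is the orthogonal projection on $V$.

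**Lemma 3.** *If $\ell^2\le m\ll N$ and $t\ge1/N$, then $\mathbb E\,e^{ctN\Omega}\le N^{Cm^2}$.*

The proof is in Appendix A.

## III. The limit of large $N$

Since $N_r(G)-R^2$ is of order $N^{1/4}$ and the rates are continuous, we may replace the event $Q/\delta\ge1$ by

$$\mathcal A=\{(N_r(Y)-R^2)/\delta\ge1\}.$$

The lower bounds on $I_N$ in Theorem 1 follow from Markov's inequality and unconditional Chernoff bounds. For (i), use (1).

For (ii) with $\delta>0$, put $\theta=\delta^2/(2R^2)$ and $L_j=\mathbb P(\mathrm{Gamma}(j)\le R^2)$. For $0\le j-R^2\le2\delta$ we have $L_j\le e^{-(1-o(1))(j-R^2)^2/2R^2}$, and $L_j$ decreases in $j$. Hence

$$\ln\mathbb E e^{\theta(N_r-R^2)}\le\sum_{j>R^2}\ln(1+e^\theta L_j)\le(1+o(1))\frac{\delta^3}{3R^2}.$$

Therefore $\mathbb P(\mathcal A)\le e^{-(1-o(1))\delta^3/6R^2}$. For $\delta<0$, use $1-L_j$ with $j\le R^2$ in the same way.

### A. From equilibrium to a typical initial matrix

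For a law $\nu$ on matrices, let $\mathbb E_\nu$ refer to $Y\sim\nu$ and $G=\sqrt{1-t}\,Y+\sqrt t\,X'$, with $X'$ an independent Ginibre matrix. When $\nu$ is the Ginibre law, this is the diffusion model, by reversibility. Let $H(\nu)$ be the entropy of $\nu$ relative to the Ginibre law. Let $\mathcal W(\nu)$ be the supremum of $|\mathbb E_\nu\psi(G)-\mathbb E\psi(G)|$ over functions $\psi$ that are 1-Lipschitz for $\|\cdot\|_2$.

**Lemma 4.** *Suppose $\nu(\mathcal A)\to1$, $H(\nu)\le\Lambda$, $t\Lambda\to\infty$ and $\mathcal W(\nu)^2=o(t\Lambda)$. Then $-\ln\mathbb P(\mathcal A\mid G)\le(1+o(1))\Lambda$ w.h.p.*

*Proof.* Put $u(G)=\mathbb P(\mathcal A\mid G)$. A unit directional derivative of $\ln u$ is $\sqrt{(1-t)/t}$ times the mean, conditional on $\mathcal A$, of a centred real Gaussian of variance 2. This mean is at most $2\sqrt{-\ln u}$ in absolute value. Hence

$$\psi=\min\big(\sqrt{-\ln u},\,2\sqrt\Lambda\big)$$

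is $t^{-1/2}$-Lipschitz, which is a form of Wang's Harnack inequality [17].

The chain rule for entropy gives $\mathbb E_\nu[-\mathbf 1_{\mathcal A}\ln u(G)]\le\Lambda+\ln2$. Thus $\mathbb E_\nu\psi\le(1+o(1))\sqrt\Lambda$. The hypothesis on $\mathcal W$ gives the same bound for $\mathbb E\psi$. Finally $\operatorname{Var}\psi\le1/t=o(\Lambda)$, by the Gaussian Poincaré inequality. ∎

To estimate $\mathcal W$, we join the Ginibre law to $\nu$ by laws $\nu_s$, $0\le s\le1$, whose relative densities depend only on the eigenvalues. Suppose that the eigenvalue laws obey a continuity equation with velocities $v_i$.

Partition the eigenvalues into groups. For each group, take a Schur decomposition that lists this group first, and call the corresponding Schur vectors $u_i$. Put $\Xi=\sum_iv_iu_iu_i^*$. Then

$$\mathcal W(\nu)\le\int_0^1\mathbb E_{\nu_s}\big\|\mathbb E_{\nu_s}[\Xi\mid G]\big\|_2\,ds. \tag{8}$$

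To see this, note that in every ordering the law of $(U,T)$ does not depend on $\zeta$. Differentiating $\mathbb E[\psi(G)\mid\zeta]$ in $\zeta_i$ therefore perturbs $Y$ in the direction $u_iu_i^*$. Consequently

$$\partial_s\mathbb E_{\nu_s}\psi(G)=\sqrt{1-t}\;\mathbb E_{\nu_s}\operatorname{Re}\langle\nabla\psi(G),\Xi\rangle ,$$

and (8) follows by conditioning on $G$.

Let $Y'$ be a second copy of $Y$, conditionally independent given $G$. Then

$$\mathbb E_{\nu_s}\big\|\mathbb E_{\nu_s}[\Xi\mid G]\big\|_2^2=\mathbb E_{\nu_s}\langle\Xi,\Xi'\rangle. \tag{9}$$

If $\varphi$ is the relative density of $\nu_s$, the triple $(Y,G,Y')$ has density

$$\varphi(Y)\varphi(Y')\big/\mathbb E[\varphi(Y)\mid G] \tag{10}$$

with respect to the Ginibre triple, in which $(Y,Y')$ is the pair of Lemma 3. In particular, its relative entropy is at most $2H(\nu_s)$.

### B. Regime of intermediate fluctuations

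Fix $\eta>0$. Since $\chi$ is smooth, convex and superlinear, we can choose $\mu$ with $-\chi'(\mu)=(1+\eta)x$. Let $\nu$ have relative density proportional to $e^{-\mu N_r}$.

Under $\nu$ the variance of $N_r$ is $O(\sqrt N)$. By (1) and convexity, $\nu(\mathcal A)\to1$ and $H(\nu)\sim\sqrt2R\,\Psi_I((1+\eta)x)$. We reach $\nu$ by varying $\mu$ from zero, and the bounds below are uniform along this path.

*The velocity.* Put $f=\mathbf 1_{|z|\le R}$ and $\omega=e^{-|z|^2-\mu f}$. For $0\le j<N$, let $F_j$ be the distribution function on $(0,\infty)$ with density proportional to $\rho^{2j+1}\omega(\rho)$. Define

$$\kappa_j(\rho)=\frac{F_j(\rho\wedge R)\,[1-F_j(\rho\vee R)]}{F_j'(\rho)},\qquad \mathcal Kz^j=\kappa_j(|z|)\frac{z}{|z|}\,z^j .$$

Since $(F_j'\kappa_j)'=(f-F_j(R))F_j'$, a calculation in polar coordinates gives

$$2\partial_z(\omega\,\mathcal Kz^j)=(f-F_j(R))\,\omega z^j .$$

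Set $v_i=\mathcal K_i\Delta/\Delta$, where $\mathcal K_i$ acts on $\zeta_i$. Each monomial of $\Delta$ contains each exponent $j$ once, and $\bar\Delta$ is antiholomorphic. Hence the eigenvalue density $\varrho\propto|\Delta|^2\prod_i\omega(\zeta_i)$ satisfies

$$\operatorname{div}(\varrho v)=\Big(N_r-\sum_jF_j(R)\Big)\varrho=-\partial_\mu\varrho .$$

At $\mu=0$ we have $(\ln F_j')''\le-2$. So $F_j(1-F_j)\le CF_j'$, and $F_j$ has Gaussian tails about $\sqrt j+O(1)$. The tilt changes $F_j$, $1-F_j$ and $F_j'$ by bounded factors. Therefore

$$0\le\kappa_j\le C,\qquad F_j'\kappa_j\le Ce^{-c(\rho-R)^2-c(\sqrt j-R)^2}.$$

By orthogonality of monomials, for every $\ell\ge0$,

$$\mathbb E_\nu\sum_i|v_i|^2\mathbf 1_{||\zeta_i|-R|\ge\ell}=\sum_j\int_{|\rho-R|\ge\ell}\kappa_j^2F_j'\,d\rho\le C\sqrt N e^{-c\ell^2}. \tag{11}$$

*Averaging over $G$.* Take $\ell=\ln N$. Except with probability $O(N^{-3/2})$, we have $\|v\|\le N$ and the annulus holds at most $\sqrt N\ln^2N$ eigenvalues. On the exceptional event, treat all eigenvalues as one group. Otherwise, treat those outside the annulus as one group. By (11), these groups contribute $o(1)$ to (8), and we drop them from $\Xi$.

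Split the remaining eigenvalues into $O(N^{1/4}\ln^2N)$ groups of size at most $m=\lceil N^{1/4}\rceil$. The contributions of two groups satisfy $|\langle\Xi_a,\Xi_b'\rangle|\le\Omega\,\|\Xi_a\|_2\|\Xi'_b\|_2$. Thus

$$|\langle\Xi,\Xi'\rangle|\le CN^{1/4}\ln^2N\;\Omega\,\|v\|\,\|v'\| .$$

By (1), $\mathbb E\varphi^2\le e^{C\sqrt N}$. So the density (10) is at most $e^{C\sqrt N}$, except on an event of tilted probability $O(e^{-\sqrt N})$. Lemma 3 then gives $\Omega\le C\ln N/(t\sqrt N)$, with an exceptional probability of the same order. Combining (8), (9) and (11),

$$\mathcal W(\nu)^2\le CN^{1/4}\ln^3N/t=o(t\sqrt N).$$

Apply Lemma 4 and let $\eta\to0$. This proves the first limit in Theorem 1(i). In the second limit, the upper bound follows from (1) and Markov's inequality. The lower bound follows from the first limit with $x=-\chi'(\mu)$.

### C. Cubic regime at long times

Fix $\eta>0$. Let $h$ be the continuous function that equals the identity outside the interval with endpoints $R^2-\eta\delta$ and $R^2+(1+2\eta)\delta$, sends $R^2+(1+\eta)\delta$ to $R^2$, and is linear on the two remaining pieces.

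Put $h_s(y)=(1-s)y+sh(y)$, and let $\tau_s$ be the radial map with $|\tau_sz|^2=h_s(|z|^2)$. These maps are uniformly bi-Lipschitz. Define $\nu_s$ by applying $\tau_s$ to the Ginibre eigenvalues, keeping the law of $(U,T)$. Then $\nu_1(\mathcal A)\to1$.

With $y_i=|\zeta_i|^2$, a change of variables gives

$$H(\nu_s)=\mathbb E\Big[\sum_i\big(h_s(y_i)-y_i-\ln h_s'(y_i)\big)-\sum_{i\ne j}\ln\frac{|\tau_s\zeta_i-\tau_s\zeta_j|}{|\zeta_i-\zeta_j|}\Big].$$

The terms $\ln h_s'$ contribute $O(|\delta|)$. So does the connected part of the two-point function, because the last logarithm is bounded and vanishes unless one of the two points lies in the moving annulus.

In the product part, the angular average of $\ln|z-z'|$ is $\ln\max(|z|,|z'|)$. The mean density in the bulk is $1/\pi$, up to an exponentially small error. Hence

$$H(\nu_s)=\int\Big[h_s-y-y\ln\frac{h_s}{y}\Big]dy+O(|\delta|)=\big[s^2(1+\eta)^2(1+3\eta)+o(1)\big]\frac{|\delta|^3}{6R^2}.$$

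The moving eigenvalues lie in an annulus of half-width $\ell=C|\delta|/\sqrt N$, and $|v_i|\le C\ell$. Their number is at most $m=C'|\delta|$, except with probability $e^{-c|\delta|}$, which is negligible in (8). Taking them as one group gives $|\langle\Xi,\Xi'\rangle|\le C\ell^2\Omega$.

By Lemma 3 and the entropy inequality,

$$ctN\,\mathbb E_{\nu_s}\Omega\le2H(\nu_s)+Cm^2\ln N\le C\delta^2\ln N.$$

Therefore

$$\mathcal W(\nu_1)^2\le\frac{C\delta^4\ln N}{tN^2}=o\big(t|\delta|^3/N\big).$$

Lemma 4, followed by $\eta\to0$, completes the proof of Theorem 1.

### D. Cubic regime at short times: the cost cannot be smaller

Let $K$ be the integer for which $\mathcal A=\{N_r\ge K\}$ if $\delta>0$, and $\mathcal A=\{N_r\le K\}$ if $\delta<0$. Put

$$a_j=q_j(R),\qquad J=\{j:a_j\ge a_K\},\qquad w=|J|,\qquad S=\sum_{j\in J}\ln(a_j^2/a_K^2).$$

Since $a_j^2/a_{j-1}^2=R^2/j$, the set $J$ is an interval. For $|j-R^2|\le2|\delta|$,

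$$\ln(a_j^2/a_K^2)=\frac{\delta^2-(j-R^2)^2}{2R^2}+o(\delta^2/N).$$

Thus

$$w\sim2|\delta|,\qquad S\sim\frac{2|\delta|^3}{3R^2}. \tag{12}$$

In the diffusion model we may assume $t\ge N^{-2}$, because decreasing $t$ amounts to conditioning on more information. Set $n=k$ for growth. For diffusion set $n=\lceil C_0(t^{1/3}|\delta|+\ln N)\rceil$, with $C_0$ large. In both cases $nw\ln N=o(S)$.

Consider two properties of a matrix $Z$:

* **(a)** $\|Z\|\le N^3$, and $|p_0(z)|\le N^{Cn}\Pi(z)$ for $|z|\le N$.
* **(b)** $|q_j(\zeta)|\le N^{Cn}|p_n'(\zeta)|$ for every root $\zeta$ of $p_n$ and every $j\in J$.

We claim that, for $Z$ as in Lemma 2,

$$\mathbb P\big(Z\in\mathcal A,\ \text{(a)}\mid Z^{(n)}\big)\le N^{Cnw}e^{-\alpha S}\quad\text{whenever (b) holds.} \tag{13}$$

Let $\mathsf m(\rho)$ be the mean of $\ln|p_0|$ on the circle $|z|=\rho$. By Jensen's formula, $\mathcal A$ implies

$$\mathsf m(R)\le\mathsf m(\sqrt K)+K\ln(R/\sqrt K),$$

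for either sign of $\delta$. Since $q_j(\sqrt K)$ is largest at $j=K$, property (a) then gives

$$\mathsf m(R)\le\ln a_K+Cn\ln N. \tag{14}$$

Take $z_l=Re^{i\theta+2\pi il/w}$. Lagrange interpolation at the roots of $p_n$, together with (b), gives $[q_j(z_l)]_{l,\,j\in J}=\mathsf L\mathsf Q$ for a matrix $\mathsf Q$ with entries at most $N^{Cn}$ in modulus. The determinant on the left has squared modulus $w^w\prod_Ja_j^2$. Hence, for every $\theta$,

$$\Theta(p_n)\ge N^{-Cnw}\prod_{j\in J}a_j^2 .$$

By convexity, $e^{-2\alpha w\mathsf m(R)}$ is at most the average over $\theta$ of $\prod_l|p_0(z_l)|^{-2\alpha}$. Lemma 2, (14) and Markov's inequality prove (13).

*Growth.* Take $Z=Y$. Property (b) holds w.h.p., by (3) in size $N-k$. Also, w.h.p., $G$ is a minor of some typical matrix $Y_0$. Since $Y-Y_0$ has rank at most $2k$, interlacing gives

$$|p_0(z)|\le\|z-Y\|^{2k}D_{2k}(z;Y_0).$$

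By (4), property (a) holds whenever $\|Y\|\le N$. This fails with conditional probability at most $e^{-cN^2}\le e^{-S}$. So (13) gives $\mathbb P(\mathcal A\mid G)\le e^{-(1-o(1))S}$.

*Diffusion.* Here every minor of $Y$ is random, and we need the following statement, proved in Appendix B.

**Lemma 5.** *There is $c_0>0$ with the following property. Let $Y_0$ be typical, $2\ln N\le n\ll N$, and $N\|Y-Y_0\|_2^2\le c_0n^3$. Let $g$ be an independent Ginibre matrix. With probability at least $1/2$ over $g$, we have $\|g\|,\|g^{-1}\|\le N$, and $Z=g^{-1}Yg$ satisfies (a) and (b).*

W.h.p., $Y$ is typical with conditional probability at least $1/2$. By Gaussian isoperimetry, it then lies within distance $\sqrt{tS}$ of a typical matrix with conditional probability at least $1-e^{-S}$. Our choice of $n$ ensures $NtS\le c_0n^3$.

Given $G$, and given $g$ with $\|g^{\pm1}\|\le N$, the matrix $Z$ is circular Gaussian with covariance at least $tN^{-4}\ge N^{-6}$. It is therefore the sum of $N^{-3}$ times a Ginibre matrix and an independent matrix. Condition on the latter and apply (13). Since $Z$ and $Y$ have the same spectrum,

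$$\mathbb P(\mathcal A\mid G)\le e^{-S}+2N^{Cnw}e^{-\alpha S}.$$

With (12), this proves the lower bounds on $I_N$ in Theorem 2.

### E. Cubic regime at short times: one row attains it

Let $J'=\{j:a_j\ge N^{-10}a_K\}$. It has $O(w)$ elements and lies in $[0,(1+r^2)N/2]$. The next lemma is proved in Appendix C.

**Lemma 6.** *W.h.p. there is a row $y$ with $\|y\|^2\le wN^{\epsilon/2}$ and $c_j(b-My)=0$ for all $j\in J'$.*

Condition on $G$ and on rows $2,\dots,N$ of $Y$. The first row $x$ is then Gaussian, with mean $\sqrt{1-t}\,x_0$ and variance $t$, where $x_0$ is the first row of $G$. For growth, read $t=1$.

Let $V$ be the orthogonal complement of the kernel of $x\mapsto(c_j(Mx))_{j\in J'}$. By Lemma 1, this map has singular values in $[N^{-4},N]$ on $V$. We may take $y\in V$. Since $x_0$ is independent of $V$, w.h.p. $\|P_Vx_0\|^2\le wN^{\epsilon/2}$ and $\|x_0\|\le2\sqrt N$.

Ask that the coefficients of $p$ satisfy

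$$N^{-5}\le|c_K|\le2N^{-5},\qquad |c_j|\le N^{-7}\min(1,a_K/a_j)\quad(j\in J',\ j\ne K).$$

These conditions define a subset of $V$ of volume at least $N^{-Cw}e^{-S}$, lying within distance 1 of $y$. On it, the density of $P_Vx$ is at least $\exp(-CwN^{\epsilon/2}/t)$.

Independently, $\|x-P_Vx\|\le N$ with probability at least $1/2$, and then $\|p\|\le N^3$. On both events,

$$\sum_{j\ne K}|c_j|a_j\le3N^{-6}a_K<|c_K|a_K .$$

Rouché's theorem gives $N_r(Y)=K$. Averaging over the other rows, we obtain w.h.p.

$$\mathbb P(\mathcal A\mid G)\ge\exp\big(-S-CwN^{\epsilon/2}/t\big).$$

The second term is $o(S)$ when $t\ge N^{1+\epsilon}/\delta^2$, which includes the growth model. This completes the proof of Theorem 2. ∎

## IV. Connection with the zeros of Gaussian entire functions

The sum $S$ is, to leading order, the cost of making the $K$th term of a Gaussian entire function dominate on $|z|=R$. Lemma 1 explains why it appears here. Given all rows but one, $p$ is a Gaussian polynomial whose covariance is within powers of $N$ of that of $\sum_j\xi_jq_j$, with independent standard $\xi_j$. Lemma 2 shows that a few more free rows and columns offer no cheaper route.

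In equilibrium, the displacement of Section III C creates a step of height of order $\delta^2/N$ in the radial average of $\ln|p|$. At short times, property (a) prevents $\ln|p|$ from rising by that amount. The polynomial must instead be depressed on a two-sided window of $2|\delta|$ coefficients, which costs four times more. Under the hypotheses of Theorem 2, the equilibrium probability is therefore carried by exceptional initial matrices.

## V. Conclusions and outlook

The quenched eigenvalue current has two cubic laws, with constants $1/6$ and $2/3$. For $t\ge N^{-1/8+\epsilon}$, its intermediate regime is described by the same function as the quenched current of free Brownian particles.

We have not located the crossover, and we do not claim that the thresholds in $t$ are optimal. We conjecture that it occurs when $k$, or $Nt$, is of order $\delta^2/N$. The scale $\delta\asymp\sqrt N$ of [1] would then be the one at which each added row changes the rate function. Determining that family of intermediate rate functions, at fixed $k$ or fixed $Nt$, remains open.

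## Appendix A: Proof of Lemma 3

Represent two subspaces of dimensions $m_1,m_2\le m$ by isometries $V,V'$. Put $n=m_1+m_2$, $O=V^*V'$, and

$$\Gamma_t=\begin{pmatrix}1&(1-t)O\\(1-t)O^*&1\end{pmatrix}\ge t,\qquad \vartheta=\frac{\det\Gamma_0}{\det\Gamma_t}.$$

If $o_a$ are the eigenvalues of $O^*O$, then

$$\vartheta=\prod_a\frac{1-o_a}{1-(1-t)^2o_a}\le e^{-t\operatorname{Tr}P_VP_{V'}} .$$

Let $\beta=(1-r^2)/2$. The event $\max(\|Y\|,\|Y'\|)>N$ has probability at most $e^{-cN^2}$, and $\Omega\le m$. So it suffices to bound by $N^{Cm^2}$ the expected sum of $\vartheta^{-\beta N}$ over invariant pairs

$$YV=VB,\qquad Y'V'=V'B',\qquad \|B\|,\|B'\|\le N,$$

with spectra in the annulus.

Invariant subspaces are the zeros of $V\mapsto(1-P_V)YP_V$ on the Grassmannian. The Kac–Rice formula writes our expectation as an integral over $V,V',B,B'$ of $\vartheta^{-\beta N}$ times a Gaussian density and a mean Jacobian. Let $z_1,\dots,z_n$ be the eigenvalues of $\mathcal B=B\oplus B'$.

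*The density.* The rows of $(YV,Y'V')$ are independent, with covariance $\Gamma_t$. Their joint density at $(VB,V'B')$ is

$$\pi^{-nN}(\det\Gamma_t)^{-N}\exp\big(-\operatorname{Tr}\Gamma_t^{-1}\mathcal B^*\Gamma_0\mathcal B\big).$$

The matrix under the trace has nonnegative eigenvalues, with product $\vartheta\prod|z_i|^2$. Applying $y\ge R^2+R^2\ln(y/R^2)$ to each of them, the trace is at least

$$R^2\ln\vartheta+\sum_i|z_i|^2-Cn\ell^2 .$$

*The Jacobian.* It is the product of the $n$ factors $|\det(Y_\perp-z_i)|^2$, where $Y_\perp$ is the compression of $Y$ to $V^\perp$, or of $Y'$ to $V'^\perp$, as appropriate.

For a Ginibre matrix $X$ of size $d$, the formula of [18] reads

$$\mathbb E\prod_{l\le n}|\det(X-y_l)|^2=\prod_{j<n}(d+j)!\;\frac{\det\big[\sum_{j<d+n}(y_l\bar y_{l'})^j/j!\big]}{|\Delta(y)|^2}.$$

Completing the exponential series increases the determinant. Letting $y_l\to z$ then gives, for $d\le N$,

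$$\mathbb E|\det(X-z)|^{2n}\le N^{Cm^2}N!^{\,n}e^{n|z|^2}. \tag{15}$$

Given $YV$ and $Y'V'$, the matrix $Y_\perp$ is Ginibre except for at most $m$ columns $\xi$, in a basis adapted to $V+V'$. These columns are Gaussian and independent of the others. Their covariance is at most 1, and their mean has norm at most $(nN^2/t)^{1/2}\le N^2$.

A holomorphic polynomial $F$ of degree at most $m$ satisfies $|F(\xi)|^2\le(1+\|\xi\|^2)^m\,\mathbb E|F(\xi_0)|^2$, where $\xi_0$ is standard Gaussian. Also $\mathbb E(1+\|\xi\|^2)^{mn}\le N^{Cm^2}$. So (15) holds conditionally for $Y_\perp$. By Hölder's inequality, the mean Jacobian is at most

$$N^{Cm^2}N!^{\,n}e^{\sum|z_i|^2}.$$

*The volumes.* The Grassmannian of $m_1$-planes has volume $\pi^{m_1(N-m_1)}\prod_{j<m_1}j!/(N-m_1+j)!$. The two Grassmannians together contribute at most $N^{Cm^2}\pi^{nN}/N!^{\,n}$.

For Haar-distributed frames, $O$ has density at most $N^{m^2}(\det\Gamma_0)^{N-n}$ on $\|O\|\le1$ [19]. The Lebesgue volume available to $O,B,B'$ is at most $N^{Cm^2}$.

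Multiplying these bounds, and using $\ell^2\le m$, leaves

$$N^{Cm^2}\sup_O\ \vartheta^{\,N-n-R^2-\beta N}(\det\Gamma_t)^{-n}\le N^{Cm^2},$$

because $\vartheta\le1$, $n\le\beta N$ and $\det\Gamma_t\ge N^{-n}$. Sum over $m_1,m_2$. ∎

## Appendix B: Proof of Lemma 5

*Singular values.* For $Y_0$, (4) gives $\sigma_d^{d-1}\ge D_1/D_d\ge d!\,N^{-(d+11)/2}$. Hence $\sigma_d\ge cd/\sqrt N$ for $d\ge\ln N$.

Put $E=Y-Y_0$. For $i>n$ and $c_0$ small, Weyl's inequality gives

$$\sigma_i(z-Y)\ge\sigma_{\lceil i/2\rceil}(z-Y_0)-\sqrt{2/i}\,\|E\|_2\ge c'i/\sqrt N .$$

By Mirsky's inequality and Cauchy–Schwarz, the values of $\ln D_n$ for $Y$ and $Y_0$ differ by at most $C\|E\|_2\sqrt{N/n}\le Cn$. Also $\|Y\|\le N$. With (4), we conclude that

$$N^{-Cn}\Pi(z)\le D_n(z;Y)\le N^{Cn}\Pi(z)\qquad(|z|\le2N^3). \tag{16}$$

W.h.p. $\|g^{\pm1}\|\le N$. Then $\|Z\|\le N^3$, and (a) follows from $|p_0|\le\|z-Y\|^nD_n$.

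*The minor.* Let $V_2$ consist of the first $n$ columns of $g$. The first $n$ rows of $g^{-1}$ are $(V_1V_2)^{-1}V_1$, where the rows of $V_1$ span the annihilator of the other columns. We may take $V_1$ standard Gaussian and independent of $V_2$. Jacobi's identity gives

$$p_n=F/\det(V_1V_2),\qquad F(z)=p_0(z)\det\big(V_1(z-Y)^{-1}V_2\big).$$

By the singular value decomposition and Cauchy–Binet, $\mathbb E|F|^2\le N^{Cn}D_n^2$. In the same way, $|F|$ stochastically dominates $D_n|\det X_1\det X_2|$, for independent $n\times n$ Ginibre matrices $X_1,X_2$. Moreover

$$\mathbb E|\det X_1|^{-3/2}=\prod_{j\le n}\frac{\Gamma(j-3/4)}{\Gamma(j)}\le C.$$

By (16), with probability at least $0.9$ we have $|\det V_1V_2|\le N^{Cn}$ and

$$\int_{|z|\le2N^3}\big(|F/\Pi|^2+|F/\Pi|^{-3/2}\big)\,d^2z\le N^{Cn}. \tag{17}$$

Let $\zeta$ be a root, so that $|\zeta|\le N^3$. The function $\Pi$ varies by a bounded factor on discs of radius $1/N$. So (17) and Cauchy's estimate give $|F''|\le N^{Cn}\Pi(\zeta)$ within distance $1/(2N)$ of $\zeta$.

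Suppose $|F'(\zeta)|\le\eta\Pi(\zeta)$ with $\eta\le1/(2N)$. Then $|F|\le N^{Cn}\eta^2\Pi$ on the disc of radius $\eta$ about $\zeta$. This disc contributes at least $N^{-Cn}/\eta$ to (17), so $\eta\ge N^{-Cn}$. Since $|q_j|\le\Pi$, property (b) follows. ∎

## Appendix C: Proof of Lemma 6

Conjugate by a unitary matrix that fixes $e_1$ and depends only on rows $2,\dots,N$. This brings $Y$ to upper Hessenberg form with independent entries [11]. The entries on and above the diagonal are standard Gaussians, and the subdiagonal entries satisfy $h_i^2\sim\mathrm{Gamma}(N-i)$. Let $g_i$ be row $i$ without its subdiagonal entry.

For $i\ge2$ we have $h_{i-1}\phi^{i-1}=z\phi^i-g_i\phi$. Iterating gives

$$b=\frac{z^m\phi^m}{h_1\cdots h_{m-1}}-\sum_{i=2}^m\frac{z^{i-1}g_i\phi}{h_1\cdots h_{i-1}}. \tag{18}$$

Take $m=\lceil C_1\ln N\rceil$. W.h.p., $h_1\cdots h_i\ge\frac12N^{i/2}$ for all $i<m$.

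*The first term.* For $j\in J'$,

$$|c_j(z^m\phi^m)|\le j^{m/2}\|M\|\le\big((1+r^2)N/2\big)^{m/2}N.$$

If $C_1$ is large, the coefficients in $J'$ of the first term of (18) are at most $N^{-5}$. By Lemma 1, they are reproduced by a row of norm at most 1.

*The sum.* Up to a common factor, $(\phi^i,\dots,\phi^N)$ depends only on the rows below row $i$. Hence the coefficients in $J'$ of $z^{i-1}g_i\phi$ depend only on the projection $\tilde g_i$ of $g_i$ onto a subspace that is independent of $g_i$ and has dimension at most $|J'|$. Thus $\mathbb E\|\tilde g_i\|^2\le Cw$.

The row $\tilde g_i$ is supported on columns $\ge i$. The relations $z\phi^a=(Y\phi)^a$, valid for $a\ge2$, therefore give $z^{i-1}\tilde g_i\phi=\tilde g_iY^{i-1}\phi$. So the sum in (18), with its sign, is reproduced on $J'$ by the row

$$-\sum_{i=2}^m\frac{\tilde g_iY^{i-1}}{h_1\cdots h_{i-1}} .$$

By the Bai–Yin theorem [20], for each fixed $a$ one has $\|(Y/\sqrt N)^a\|\le a+2$ w.h.p. Choosing $a$ large and using submultiplicativity gives $\|(Y/\sqrt N)^i\|\le N^{\epsilon/8}$ for all $i\le m$. By Markov's inequality, the total row has squared norm at most $wN^{\epsilon/2}$, w.h.p. ∎
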